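# The Sample Complexity of Policy Optimization in Mirror Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient finds an $\epsilon$-stationary policy from $\mathcal O(\epsilon^{-3})$ trajectories, and mirror descent carries the method to non-Euclidean geometries. This paper determines how far the rate extends. Over convex parameter sets in $\ell_p$ geometry, $1<p<\infty$, the optimal dimension-free number of trajectories is $\Theta(\epsilon^{-\max\{3,\,p+1\}})$, with no logarithmic gap. The lower bound covers every algorithm, including those that know the policy class and observe whole trajectories. For an arbitrary infinite-dimensional norm, the optimal exponent is determined by the Rademacher type of the dual space, and it is never below 3.

## 1 Introduction

The best standard guarantees for policy gradient use $\mathcal O(\epsilon^{-3})$ trajectories to reach an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) [Shen et al., 2019; Xu et al., 2020]. Yang et al. [2022] state this rate for VRMPO, a variance-reduced mirror descent method with a strongly convex mirror map. Their experiments also use the $\ell_p$ mirror maps with $p=3,4,5$, which are not strongly convex. This raises the question of which geometries admit the rate $\epsilon^{-3}$, and whether any admits a better one.

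Existing lower bounds leave two difficulties. **1)** The bounds of Arjevani et al. [2023] and Paczolay et al. [2024] are Euclidean. **2)** They hide the objective behind an oracle. A reinforcement learning (RL) agent knows its own policy class, so it can evaluate a stored trajectory at every parameter for free.

We resolve the question as follows.

For each $p\ge2$ we construct problems in which a trajectory reveals one bit, while every $\epsilon$-FOSP encodes $\Omega(\epsilon^{-(p+1)})$ bits (Theorem 1). For $p=3,4,5$, any algorithm therefore needs order $\epsilon^{-4},\epsilon^{-5},\epsilon^{-6}$ trajectories. The construction also settles unconstrained stochastic optimization in $\ell_p$ (Theorem 2).

We match these bounds with a nested variance-reduced estimator (Theorem 3). Combining the two directions gives the optimal exponent for every infinite-dimensional norm (Theorem 4).

## 2 Background and Mirror Geometry

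Consider a finite-horizon Markov decision process (MDP) with finitely many states and actions. The policy $\pi_\theta(a|s)>0$ is twice continuously differentiable in a parameter $\theta$ from a real Banach space $(X,\|\cdot\|)$. The dual norm is $\|\cdot\|_*$. Let $P(\tau|\theta)$ be the probability of a trajectory $\tau$ and $R(\tau)$ its return. Define
$$J(\theta)=\mathbb E_{\tau\sim\pi_\theta}[R(\tau)],\qquad g(\tau|\theta)=R(\tau)\nabla\log P(\tau|\theta).$$
The estimator $g$ is unbiased for $\nabla J$. Both $g$ and the ratios $P(\tau|\theta')/P(\tau|\theta)$ can be computed without knowing the transitions.

**Assumption 1.** For every possible trajectory $\tau$ and all $\theta,u,v\in X$,
$$|R(\tau)|\le1,\qquad \|\nabla\log P(\tau|\theta)\|_*\le1,\qquad |\nabla^2\log P(\tau|\theta)[u,v]|\le\|u\|\|v\|.$$

Other constant bounds reduce to these by rescaling $\theta$ and the rewards. Since $\nabla^2P=P(\nabla\log P\otimes\nabla\log P+\nabla^2\log P)$, we have
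$$\|\nabla^2P(\tau|\theta)\|\le2P(\tau|\theta),\qquad \|\nabla J(\theta)-\nabla J(\theta')\|_*\le2\|\theta-\theta'\|.\tag{1}$$
For a one-step problem on $\ell_p^d$, Assumption 1 implies the coordinatewise assumption of Yang et al. [2022], with both of their constants equal to 1. Throughout, $1/p+1/q=1$.

### 2.1 Stationarity Gap and Bregman Gradient

**Convergence Criteria.** Let $D\ni0$ be a closed convex parameter set. Call $u$ *feasible* at $\theta\in D$ if $\|u\|\le1$ and $\theta+u\in D$. We use the standard criticality measure [Conn et al., 2000]
$$\Gamma(\theta)=\sup\{\langle\nabla J(\theta),u\rangle: u\text{ feasible at }\theta\}.$$
It equals $\|\nabla J(\theta)\|_*$ when $D=X$.

Yang et al. [2022] use the Bregman gradient $\mathcal G_\alpha^\psi(\theta)=(\theta-\theta^+)/\alpha$, where
$$\theta^+=\arg\min_{\omega\in D}\Big\{-\langle\nabla J(\theta),\omega\rangle+\tfrac1\alpha\big(\psi(\omega)-\psi(\theta)-\langle\nabla\psi(\theta),\omega-\theta\rangle\big)\Big\}.$$
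Take $X=\ell_p^d$ with $p\ge2$, $\psi=\frac12\|\cdot\|_p^2$ and $\alpha\le1$. The map $\nabla\psi$ is $(p-1)$-Lipschitz from $\ell_p$ to $\ell_q$ [Ball et al., 1994]. For $u$ feasible at $\theta^+$, optimality gives $\alpha\langle\nabla J(\theta),u\rangle\le\langle\nabla\psi(\theta^+)-\nabla\psi(\theta),u\rangle$. With (1), this yields
$$\Gamma(\theta^+)\le(p+1)\|\mathcal G_\alpha^\psi(\theta)\|_p\le(p+1)\|\mathcal G_\alpha^\psi(\theta)\|_2.\tag{2}$$

**Sample Complexity.** An algorithm knows the policy class and $D$, but not the rewards or transitions. It may be randomized, may use unlimited computation, and may draw each trajectory under any adaptively chosen policy. Let $N_X(\epsilon)$ be the least $N$ with the following property: for every policy class and every $D$, some algorithm using at most $N$ trajectories achieves $\mathbb E\,\Gamma(\hat\theta)\le\epsilon$ on all MDPs satisfying Assumption 1.

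## 3 Lower Bounds for Mirror Policy Optimization

### 3.1 Theoretical Limit

**Theorem 1 (Trajectory Lower Bound).** *Let $2\le p<\infty$. There are $c,C>0$, depending only on $p$, such that for every $\epsilon\in(0,c)$ there exist*

- *a policy class on $\ell_p^d$ with $d\le C\epsilon^{-(p+1)}$,*
- *a compact convex set $D\ni0$, and*
- *a finite family of one-step MDPs with deterministic rewards $\pm1$ that satisfy Assumption 1,*

*with the following property. On a uniformly random member of the family, an algorithm with at most $c\epsilon^{-(p+1)}$ trajectories has probability at most $\exp(-c\epsilon^{-(p+1)})$ of outputting any of the following:*

*(a) $\theta\in D$ with $\Gamma(\theta)\le\epsilon$;*

*(b) $\theta\in D$ with $\|\mathcal G_\alpha^\psi(\theta)\|_2\le\epsilon$, for $\psi=\frac12\|\cdot\|_p^2$ and some $\alpha\in(0,1]$;*

*(c) $\theta\in\mathbb R^d$ with $\|\nabla J(\theta)\|_q\le\epsilon$ and $J(\theta)\ge J(0)-1/10$.*

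The proof is in Appendix A. Criterion (b) is the $\epsilon$-FOSP of Yang et al. [2022]. Criterion (c) has no constraint set, but it excludes policies much worse than the initial one.

The construction has $T\approx1/\epsilon$ stages, each hiding $m\approx\epsilon^{-p}$ signs. The value of $m$ comes from the geometry: an average of $m$ signed coordinate vectors has $\ell_q$ norm $m^{-1/p}$. One parameter acts as a clock that selects the active stage. Gates ensure that a point can be stationary only if it records the signs of all the stages.

The policy class must supply a gate for each of exponentially many possible secrets while keeping its score bounded. We achieve this by adding up all the gates with parity signs. The reward is the matching parity of the secret, so every false gate cancels in expectation.

### 3.2 Unconstrained Problems

Stochastic mirror descent is usually formulated for a general objective $f(\theta)=\mathbb E[F(\theta;\xi)]$, which need only be bounded above. In that setting, neither a constraint nor a condition on the value is needed.

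**Theorem 2 (Stochastic Optimization).** *Let $2\le p<\infty$. Consider objectives on $\ell_p^d$ with $\sup f-f(0)\le1$ such that, for every $\xi$, the gradient and Hessian of $F(\cdot;\xi)$ have norm at most 1 everywhere. An evaluation returns $F(\theta;\xi)$ and $\nabla F(\theta;\xi)$ at a pair $(\theta,\xi)$ chosen by a randomized algorithm. In the worst case over $d$ and the objective, the number of evaluations needed for $\mathbb E\|\nabla f(\hat\theta)\|_q\le\epsilon$ is $\Theta(\epsilon^{-(p+1)})$.*

For RL with neither condition, we prove a weaker bound. It still excludes the rate $\epsilon^{-3}$ whenever $p>3$.

**Proposition 1.** *Let $2\le p\le\infty$ and $m\ge1$. There are a policy class on $\ell_p^m$ and a finite family of one-step MDPs satisfying Assumption 1 with the following property. On a uniformly random member, an algorithm with $N$ trajectories achieves $\|\nabla J(\hat\theta)\|_q\le m^{-1/p}/25$ with probability at most $2^Ne^{-m/8}$.*

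Both proofs are in Appendix B.

**Discussion 1 (Open Problems).** Suppose $D=\mathbb R^d$ and arbitrarily poor stationary policies are accepted. Our results then place the trajectory exponent between $p$ and $p+1$, and we do not determine it. Also, the policy class in Theorem 1 is artificial and has exponentially many actions. We do not know whether log-linear policies are equally hard.

## 4 Nested Variance Reduction Policy Optimization

### 4.1 Methodology

The space $X^*$ has *Rademacher type* $q\in[1,2]$ with constant $B\ge1$ if, for all $y_1,\dots,y_n\in X^*$ and independent uniform signs $\varsigma_i$,
$$\mathbb E\Big\|\sum_i\varsigma_iy_i\Big\|_*\le B\Big(\sum_i\|y_i\|_*^q\Big)^{1/q}.$$
For $1\le r<\infty$, the space $\ell_r$ has type $\min\{r,2\}$ and no larger type. The space $\ell_\infty$ has only type 1 [Ledoux and Talagrand, 1991].

Type controls sums of independent vectors, whereas the recursive estimator of Nguyen et al. [2017] accumulates a martingale. We therefore arrange the gradient corrections dyadically. Each estimate then contains at most one batch from each scale.

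**Algorithm 1.** The inputs are $\epsilon\in(0,1]$, $q\in(1,2]$ and $B$.

1. Set $\Lambda=\lceil\log_2(4/\epsilon)\rceil$, $\eta=2^{-\Lambda}$, $K=2/\eta^2$ and $\theta_0=0$. For $0\le l\le\Lambda$, set $\rho_l=2^l\eta$ and $n_l=\lceil(11200\,B\rho_l^{3/4}/\eta)^p\rceil$.
2. For $k=0,\dots,K-1$:
   - Let the *level* $l$ of $k$ be the largest $l\le\Lambda$ such that $2^l$ divides $k$. Draw $n_l$ trajectories $\tau_i\sim\pi_{\theta_k}$.
   - If $l=\Lambda$, let $G_k$ be the mean of the $g(\tau_i|\theta_k)$. Otherwise put $k'=k-2^l$ and
   $$G_k=G_{k'}+\frac1{n_l}\sum_{i=1}^{n_l}\Big(g(\tau_i|\theta_k)-\frac{P(\tau_i|\theta_{k'})}{P(\tau_i|\theta_k)}\,g(\tau_i|\theta_{k'})\Big).\tag{3}$$
   - Let $\hat\Gamma_k$ be the supremum of $\langle G_k,u\rangle$ over $u$ feasible at $\theta_k$. If $\hat\Gamma_k\le2\eta$, set $u_k=0$. Otherwise choose a feasible $u_k$ with $\langle G_k,u_k\rangle\ge\hat\Gamma_k-\eta$.
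   - Set $\theta_{k+1}=\theta_k+\eta u_k$.
3. Output $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{K-1}$.

**Theorem 3 (Convergence Analysis).** *Suppose Assumption 1 holds and $X^*$ has type $q\in(1,2]$ with constant $B$. Algorithm 1 uses at most $C_pB^p\epsilon^{-(p+1)}$ trajectories and achieves $\mathbb E\,\Gamma(\hat\theta)\le\epsilon$. With probability at least $9/10$, it also achieves $J(\hat\theta)\ge J(0)-1/10$.*

The proof is in Appendix C. By Markov's inequality, the bound of Theorem 1 is therefore tight for criteria (a) and (c).

**Theorem 4 (Optimal Exponent in Every Geometry).** *Let $X$ be infinite-dimensional. Let $q_X$ be the supremum of the types of $X^*$, and let $p_X$ be its conjugate exponent. If $q_X>1$, then for every $\delta>0$ and all small $\epsilon$,*
$$c\,\epsilon^{-(p_X+1)}\le N_X(\epsilon)\le C_\delta\,\epsilon^{-(p_X+1+\delta)},$$
*where the constants depend on $X$. One may take $\delta=0$ when $X^*$ has type $q_X$. If $q_X=1$, then $N_X(\epsilon)=\infty$ for all small $\epsilon$. In particular,*
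$$N_{\ell_p}(\epsilon)=\Theta\big(\epsilon^{-\max\{3,\,p+1\}}\big)\qquad(1<p<\infty).$$

The proof is in Appendix D. Table 1 compares the bounds.

**Remark 1.** Theorem 4 bears on mirror policy optimization in three ways.

❶ No geometry has an exponent below 3. If $\frac12\|\cdot\|^2$ is strongly convex with respect to $\|\cdot\|$, then $X^*$ has type 2, and $\epsilon^{-3}$ is exactly optimal.

❷ Such strong convexity is not necessary for the rate $\epsilon^{-3}$. James [1978] constructed a nonreflexive space $Y$ of type 2. The space $X=Y^*$ has no equivalent uniformly convex norm, yet $X^*=Y^{**}$ has type 2.

❸ A change of norm changes both the assumption and the target. The theorem gives the price of a guarantee in each geometry. It does not rank mirror maps on one fixed task.

| Result | Geometry | Feedback | Complexity |
|---|---|---|---|
| Shen et al. [2019]; Xu et al. [2020] | Euclidean | trajectories | $\mathcal O(\epsilon^{-3})$ |
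| Yang et al. [2022], as stated | strongly convex mirror map | trajectories | $\mathcal O(\epsilon^{-3})$ |
| Arjevani et al. [2023] | Euclidean | gradient oracle | $\Omega(\epsilon^{-3})$ |
| Paczolay et al. [2024] | Euclidean | black-box reward and score | $\Omega(\epsilon^{-3})$ |
| Theorem 2 | $\ell_p$, $2\le p<\infty$ | gradient oracle | $\Theta(\epsilon^{-(p+1)})$ |
| Theorem 4 | $\ell_p$, $1<p<\infty$, convex $D$ | trajectories | $\Theta(\epsilon^{-\max\{3,p+1\}})$ |

*Table 1: Number of samples needed to reach an $\epsilon$-FOSP.*

## 5 Related Works

### 5.1 Lower Bounds

The closest result is that of Paczolay et al. [2024], who transfer the Euclidean bound of Arjevani et al. [2023] to black-box policy optimization. Their 2026 version notes that this does not establish a bound for observed trajectories. Theorem 1 holds in that model, and its exponent exceeds 3 for $p>2$. Cesani et al. [2026] and Barua and Khodadadian [2026] prove information-theoretic bounds for the suboptimality gap, which is a different criterion.

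Our construction borrows several ideas. Hidden paths go back to Vavasis [1993], and smooth gated chains to Carmon et al. [2020]. Sampling one coordinate of a hidden sign vector is the classical source of $\epsilon^{-p}$ in convex optimization [Nemirovsky and Yudin, 1983; Agarwal et al., 2012]. Guzmán and Nemirovski [2015] transfer lower bounds between norms by linear maps. Our additions are the realization of the gates inside a known policy class and the resulting count of bits.

### 5.2 Variance Reduction and Geometry

Algorithm 1 assembles known tools: normalized steps [Fang et al., 2018], nested and tree-structured corrections [Zhou et al., 2018; Arora et al., 2023], and importance weights controlled by short moves [Xu et al., 2020; Zhang et al., 2021]. The correction in VRMPO has no importance weight and is biased in general, so we do not rely on its analysis.

Srebro et al. [2011] relate online convex optimization to martingale type. Theorem 4 is a nonconvex counterpart in which Rademacher type is the relevant notion. The exponent $p+1$ also arises in Euclidean variance reduction when the noise has only a $q$-th moment [Liu et al., 2023]. In our setting the noise is bounded, and the norm alone causes the slowdown.

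## 6 Conclusion

In $\ell_p$ geometry, $1<p<\infty$, the dimension-free rate $\epsilon^{-3}$ for policy optimization over convex sets is attainable exactly when $p\le2$, and it is then optimal. For $p>2$ the optimal rate is $\epsilon^{-(p+1)}$. For a general norm, the exponent is one plus the conjugate of the supremal type of the dual space.

## References

- Agarwal, A., Bartlett, P., Ravikumar, P., and Wainwright, M. (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- Ball, K., Carlen, E., and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
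- Barua, A. and Khodadadian, S. (2026). Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cesani, L., Papini, M., and Restelli, M. (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Conn, A., Gould, N., and Toint, P. (2000). *Trust-Region Methods*. SIAM.
- Fang, C., Li, C. J., Lin, Z., and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- James, R. C. (1978). Nonreflexive spaces of type 2. *Israel J. Math.*
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
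- Liu, Z., Zhang, J., and Zhou, Z. (2023). Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. *COLT*.
- Maurey, B. and Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*
- Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nguyen, L., Liu, J., Scheinberg, K., and Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., and Restelli, M. (2024). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Machine Learning*. Also arXiv:2610.03165 (2026).
- Shen, Z., Ribeiro, A., Hassani, H., Qian, H., and Mi, C. (2019). Hessian aided policy gradient. *ICML*.
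- Srebro, N., Sridharan, K., and Tewari, A. (2011). On the universality of online mirror descent. *NeurIPS*.
- Vavasis, S. (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- Xu, P., Gao, F., and Gu, Q. (2020). Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.
- Yang, L., Zhang, Y., Zheng, G., Zheng, Q., Li, P., Huang, J., Wen, J., and Pan, G. (2022). Policy optimization with stochastic mirror descent. *AAAI*. arXiv:1906.10462.
- Zhang, J., Ni, C., Yu, Z., Szepesvári, C., and Wang, M. (2021). On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*.
- Zhou, D., Xu, P., and Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## Notations

In Appendices A and B, $\|\cdot\|=\|\cdot\|_p$, and constants depend only on $p$. A function is *regular* if it is $C^2$ and its value, gradient and Hessian are bounded by a constant, in the norms of Assumption 1. Sums and products of boundedly many regular functions are regular.

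Fix a smooth $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'>0$ on $(0,1)$. Define $z_-<z_+$ by $S(z_-)=1/4$ and $S(z_+)=3/4$. The function $\bar S(u)=\int_{-\infty}^uS$ is convex and nondecreasing, vanishes for $u\le0$, and satisfies $\bar S(u)\ge u-1$.

Let $\mathcal C\subset\{\pm1\}^m$ be a maximal set with pairwise Hamming distances at least $m/4$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. Hence $|\mathcal C|\ge e^{m/8}$.

## Appendix A: Proof of Theorem 1

For $p\ge2$, the function $\|y\|^p$ is $C^2$. By Hölder's inequality, its first two derivatives have norms at most $p\|y\|^{p-1}$ and $p(p-1)\|y\|^{p-2}$. Consequently, on $\{\|y\|\ge1\}$, the first two derivatives of $\|y\|$ have norms at most $1$ and $2(p-1)$. These bounds do not depend on the dimension.

### Step 1: Construct the objective

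Let $T$ be a large integer, $m=\lfloor T^p\rfloor$ and $d=1+mT$. Write $\theta=(t,x)$, where $t\in\mathbb R$ and $x=(x_1,\dots,x_T)$ has blocks $x_j\in\mathbb R^m$. Put
$$D_0=\{\theta: -\tfrac12\le t\le T+\tfrac12,\ \ \|x_j\|\le4\text{ for all }j\}.$$
The secret is $\sigma=(\sigma_1,\dots,\sigma_T)\in\mathcal C^T$. Its *center* $c(\sigma)$ has blocks $c_j=m^{-1/p}\sigma_j$, each of norm 1. Two distinct scaled codewords are at distance at least $(2^p/4)^{1/p}\ge1$.

*Gates.* For $1\le j\le T$ and a prefix $v\in\mathcal C^j$, define
$$z_v(x)=4^p\sum_{l\le j}\|x_l-m^{-1/p}v_l\|^p,\qquad \phi_v=1-S(z_v).$$
Each $\phi_v$ is regular. It vanishes unless the first $j$ blocks are within distance $1/4$ of $m^{-1/p}v$. Thus, for each fixed $j$, these gates have disjoint supports. Write $z_j$ and $\phi_j$ for the true prefix $(\sigma_1,\dots,\sigma_j)$, and set $z_0=0$, $\phi_0=1$.

*Pull.* Let $\kappa(y)=1-S(\|y\|-4)$ and $\chi_j(t)=S(t-j+2)S(j+1-t)$. The function $\chi_j$ equals 1 on $[j-1,j]$ and vanishes outside $(j-2,j+1)$. Define
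$$U_\sigma(\theta)=\sum_{j=1}^T\chi_j(t)\,\kappa(x_j)\Big(m^{-1/q}\langle\sigma_j,x_j\rangle-\tfrac1p\|x_j\|^p\Big).$$
Each term is regular because $\|m^{-1/q}\sigma_j\|_q=1$. At most three terms contribute at any point, so $U_\sigma$ is regular. Let $C_1$ be a constant bounding $|\partial_tU_\sigma|$.

*Clock.* For $0\le j\le T$, let $S_j(t)=S((t-j+1)/2)$. Then $S_j'(t)=0$ when $|t-j|\ge1$. There is also a constant $c_0>0$ with $S_j'(t)\ge c_0$ when $|t-j|\le1/2$. Set $A=2(C_1+1)/c_0$ and
$$V_\sigma(\theta)=A\sum_{j=0}^T(1+S_j(t))(2\phi_j(x)-1)+U_\sigma(\theta).\tag{4}$$
The function $V_\sigma/T$ is regular.

*Penalty.* Define
$$h(\theta)=\big(\bar S(\|x_1\|-1),\dots,\bar S(\|x_T\|-1),\ \bar S(-6t),\ \bar S(6t-6T)\big),\qquad \Psi=\|(1,h)\|-1.$$
The coordinates of $h$ are nonnegative and convex, so $\Psi$ is nonnegative and convex. Also $\Psi(0)=0$. Outside $D_0$ some coordinate of $h$ is at least 2, so $\Psi\ge1$ there.

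Each coordinate of $h$ depends on one block (counting $t$ as a block) and has bounded first and second derivatives. Each block affects at most two coordinates. Therefore $\|h'[u]\|\le C\|u\|$ and $\|h''[u,v]\|\le C\|u\|\|v\|$. Since $\|(1,h)\|\ge1$, the first two derivatives of $\Psi$ are bounded, and $S(\Psi)$ is regular.

The objective is
$$J_\sigma=-\tfrac15S(\Psi)+\tfrac\lambda TV_\sigma,\tag{5}$$
where the constant $\lambda>0$ is small enough that $|\lambda V_\sigma/T|\le1/40$. It follows that
$$J_\sigma(\theta)\le J_\sigma(0)-\tfrac3{20}\qquad\text{for all }\theta\notin D_0.\tag{6}$$

### Step 2: Realize all the objectives with one policy class

An action is a pair $(b,\pm)$. Its probability and reward are
$$\pi_\theta(b,\pm)=w_b(\theta)\,\frac{1\pm f_b(\theta)}2,\qquad R_\sigma(b,\pm)=\pm r_b(\sigma).\tag{7}$$
Only the signs $r_b\in\{\pm1\}$ depend on $\sigma$. The expected reward is $\sum_bw_br_bf_b$. There are three kinds of labels $b$.

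*One known label.* Take $w_b=1/2$, $r_b=1$ and $f_b=-\frac25S(\Psi)+\frac{2\lambda}TV^0$, where
$$V^0=A(1+S_0)-A\sum_{j=1}^T(1+S_j)-\frac1p\sum_{j=1}^T\chi_j(t)\kappa(x_j)\|x_j\|^p.$$

*Parity labels.* These are pairs $(j,I)$ with $1\le j\le T$ and $I\subset\{1,\dots,j\}\times\{1,\dots,m\}$. Write $v_I=\prod_{(l,i)\in I}v_{l,i}$, and take
$$w_b=\frac{2^{-jm}}{4T},\qquad r_b=\sigma_I,\qquad f_b=8A\lambda(1+S_j(t))\sum_{v\in\mathcal C^j}v_I\phi_v(x).$$
The supports are disjoint, so $f_b/\lambda$ is regular. The average of $\sigma_Iv_I$ over $I$ is 1 if $v$ is the true prefix, and 0 otherwise. These labels therefore contribute $\frac{2A\lambda}T\sum_{j\ge1}(1+S_j)\phi_j$ to the expected reward.

*Coordinate labels.* These are pairs $(j,i)$ with $1\le j\le T$ and $1\le i\le m$. Let
$$\mu_j(t)=\frac{e^{-\sqrt{1+(t-j)^2}}}{\sum_{l=1}^Te^{-\sqrt{1+(t-l)^2}}}.$$
The first two derivatives of $\log\mu_j$ are at most 3 in absolute value. The denominator is at most 4, so $\mu_j\ge e^{-\sqrt5}/4$ on the support of $\chi_j$. Hence $\chi_j/\mu_j$ is regular. Take
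$$w_b=\frac{\mu_j(t)}{4m},\qquad r_b=\sigma_{j,i},\qquad f_b=4\lambda\,\frac{m^{1/p}}T\,\frac{\chi_j(t)}{\mu_j(t)}\,\kappa(x_j)\,x_{j,i}.$$
Because $m^{1/p}\le T$, the function $f_b/\lambda$ is regular. These labels contribute $\frac\lambda T\sum_j\chi_j\kappa(x_j)m^{-1/q}\langle\sigma_j,x_j\rangle$.

The weights sum to 1, and the three contributions add up to (5). Decrease $\lambda$ so that $|f_b|\le1/2$ for every $b$. Then (7) is a policy, and the gradient and Hessian of $\log\pi_\theta(b,\pm)$ are bounded by a constant $M\ge1$.

### Step 3: Show that stationary points encode the secret

**Lemma 1.** *There is a constant $\delta>0$ with the following property. At every $\theta\in D_0$ with $\|x-c(\sigma)\|\ge1/4$, some direction $u$, feasible for $D_0$, satisfies $\langle\nabla V_\sigma,u\rangle\ge\delta$ and $\langle\nabla\Psi,u\rangle\le0$.*

*Proof.* First consider moving one block $x_l$ in the direction $c_l-x_l$. This has three effects.

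- No $z_j$ increases, so every gate term in (4) has nonnegative derivative.
- If $\|x_l\|>1$, then $\|x_l\|$ decreases, by convexity. Otherwise the corresponding coordinate of $h$ has derivative zero. So $\Psi$ has nonpositive derivative.
- On $D_0$ we have $\kappa=1$ and $\nabla\kappa=0$. With powers taken coordinatewise, the derivative of $U_\sigma$ is
$$\chi_l(t)\,\big\langle|c_l|^{p-2}c_l-|x_l|^{p-2}x_l,\ c_l-x_l\big\rangle\ge\chi_l(t)\,2^{2-p}\|c_l-x_l\|^p.\tag{8}$$

In (8) we used the scalar inequality $(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$.

*Case 1: some $z_j$ lies in $[z_-,z_+]$.* Let $u$ equal $c_l-x_l$ on the blocks $l\le j$ and zero elsewhere. This direction is feasible, since $\|u\|<1/4$. Along it, $\phi_j$ has derivative $pz_jS'(z_j)$. The other terms of $V_\sigma$ have nonnegative derivative, so
$$\langle\nabla V_\sigma,u\rangle\ge2Ap\min_{z\in[z_-,z_+]}zS'(z)>0.$$

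Suppose Case 1 fails. Since $0=z_0\le z_1\le\dots\le z_T$ and $z_T\ge1$, there is $k\in\{0,\dots,T-1\}$ with $z_k<z_-$ and $z_{k+1}>z_+$. Then $2\phi_j-1\ge1/2$ for $j\le k$, and $2\phi_j-1\le-1/2$ for $j>k$.

*Case 2: $k\le t\le k+1$.* Here $\chi_{k+1}(t)=1$ and $4^p\|x_{k+1}-c_{k+1}\|^p>z_+-z_-$. Take the feasible direction $u=(c_{k+1}-x_{k+1})/5$ on block $k+1$. By (8),
$$\langle\nabla V_\sigma,u\rangle\ge2^{2-p}4^{-p}(z_+-z_-)/5.$$

*Case 3: $t<k$.* Only indices $j\le k$ can have $S_j'(t)\ne0$, and one of them is within $1/2$ of $t$. Thus $\partial_tV_\sigma\ge Ac_0/2-C_1=1$. Since $t<T$, we have $\partial_t\Psi\le0$. The unit direction that increases $t$ is feasible.

*Case 4: $t>k+1$.* Only indices $j>k$ can have $S_j'(t)\ne0$, so in the same way $\partial_tV_\sigma\le-1$. Since $t>0$, we have $\partial_t\Psi\ge0$. The unit direction that decreases $t$ is feasible.

Let $\delta$ be the smallest of the four bounds. ∎

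### Step 4: Count bits

Use the policy $\pi_{\theta/M}$ and the set $D=MD_0$. This policy satisfies Assumption 1. By convexity, a direction feasible for $D_0$ at $\theta/M$ is feasible for $D$ at $\theta$. So Lemma 1 gives, for $\theta=(t,x)\in D$,
$$\Gamma(\theta)<\frac{\lambda\delta}{MT}\quad\Longrightarrow\quad\|x/M-c(\sigma)\|<\tfrac14.\tag{9}$$
Choose $T=\lfloor\lambda\delta/((p+2)M\epsilon)\rfloor$, where $\epsilon\le1/4$ is small. Then $(p+1)\epsilon<\lambda\delta/(MT)$.

An output satisfying (a) falls under (9). An output satisfying (c) lies in $D$ by (6), and it falls under (9) because $\Gamma\le\|\nabla J\|_q$. For an output satisfying (b), the point $\theta^+$ falls under (9) by (2), and $\|\theta-\theta^+\|\le\epsilon$. In all three cases $\|x/M-c(\sigma)\|<1/2$. Distinct centers are at distance at least 1, so each output succeeds for at most one secret.

Now fix all of the algorithm's randomness, including the random numbers used to sample actions. This randomness is independent of $\sigma$. The run is then determined by the string of at most $N$ rewards, so there are at most $2^N$ possible outputs. For uniform $\sigma$, the success probability is at most
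$$2^N|\mathcal C|^{-T}\le2^Ne^{-mT/8}.$$
This is at most $e^{-mT/16}$ when $N\le mT/16$. Since $mT=\Theta(\epsilon^{-(p+1)})$, the theorem follows. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** For the upper bound, run Algorithm 1 with $D=\mathbb R^d$. Replace $g$ by $\nabla F$, and replace the summands of (3) by $\nabla F(\theta_k;\xi_i)-\nabla F(\theta_{k'};\xi_i)$. These summands have norm at most $\rho_l$, so the proof in Appendix C applies.

For the lower bound, use the objects of Appendix A before the rescaling in Step 4. Let $\xi=(j,I,i)$, where $j$ and $i$ are uniform and $I$ is a uniform subset of $\{1,\dots,j\}\times\{1,\dots,m\}$. Define
$$F(\theta;\xi)=-\Psi+\frac\lambda TV^0+2A\lambda(1+S_j)\,\sigma_I\sum_{v\in\mathcal C^j}v_I\phi_v+\lambda\frac{m^{1/p}}T\sum_{l=1}^T\chi_l(t)\kappa(x_l)\sigma_{l,i}x_{l,i}.$$
Each $F(\cdot;\xi)$ has gradient and Hessian bounded by a constant. Its mean is $f=-\Psi+\lambda V_\sigma/T$, so $\sup f-f(0)\le1/20$.

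We claim that, for large $T$,
$$\|x-c(\sigma)\|\ge\tfrac14\quad\Longrightarrow\quad\|\nabla f(\theta)\|_q\ge\lambda\delta/T.$$
Inside $D_0$ this follows from Lemma 1.

Outside $D_0$, let $t_0$ be the point of $[0,T]$ nearest to $t$. Let $u$ be the unit direction from $\theta$ to $\theta^\circ=(t_0,c(\sigma))$. We have $\Psi(\theta^\circ)=0$ and $\Psi(\theta)\ge1$. The inequality $\bar S(a)\ge a-1$ gives
$$\|\theta-\theta^\circ\|\le\|h(\theta)\|+3(T+1)^{1/p}\le\Psi(\theta)+1+3(T+1)^{1/p}.$$
By convexity,
$$-\langle\nabla\Psi,u\rangle\ge\frac{\Psi(\theta)}{\|\theta-\theta^\circ\|}\ge\frac1{2+3(T+1)^{1/p}}.$$
Along $u$, no gate $\phi_j$ decreases. The $t$-derivative of the gate sum in (4) is bounded, because at most two of the $S_j'$ are nonzero. Since $U_\sigma$ is regular, $\langle\nabla V_\sigma,u\rangle\ge-C$. As $T^{-1/p}$ dominates $1/T$, the claim follows.

An evaluation at $(\theta,\xi)$ depends on $\sigma$ through at most four signs: $\sigma_I$, and $\sigma_{l,i}$ for the at most three $l$ with $t\in(l-2,l+1)$. With its randomness fixed, an algorithm making $N$ evaluations has at most $16^N$ outputs. Rescale $\theta$ by a constant to make the derivative bounds 1, and take $T$ to be a small constant multiple of $1/\epsilon$. As in Step 4, the probability that $\|\nabla f(\hat\theta)\|_q\le2\epsilon$ is at most $16^Ne^{-mT/8}$. Markov's inequality then forces $N=\Omega(mT)=\Omega(\epsilon^{-(p+1)})$. ∎

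**Proof of Proposition 1.** Let $\sigma\in\mathcal C$, and use (7) with $2m$ labels of equal weight. Each coordinate $i$ has one label with $f_b=\frac12\sin\theta_i$ and $r_b=1$, and one with $f_b=\frac12\cos\theta_i$ and $r_b=\sigma_i$. The first two derivatives of $\log(1+\frac12\sin u)$ are at most 1 in absolute value, so Assumption 1 holds. Moreover,
$$\partial_iJ_\sigma=\frac{\cos\theta_i-\sigma_i\sin\theta_i}{4m}.$$
If $\sigma_i\ne\sigma_i'$, then $|\partial_iJ_\sigma|+|\partial_iJ_{\sigma'}|\ge\sqrt2/(4m)$. For distinct codewords and every $\theta$, it follows that
$$\|\nabla J_\sigma\|_q+\|\nabla J_{\sigma'}\|_q\ge\frac{\sqrt2}{4m}\Big(\frac m4\Big)^{1/q}>\frac2{25}\,m^{-1/p}.$$
So each output succeeds for at most one codeword, and the count in Step 4 applies. ∎

## Appendix C: Proof of Theorem 3

### Step 1: Analyze the estimator

Let $Y_1,\dots,Y_n$ be i.i.d. with $\|Y_i\|_*\le b$. Symmetrization and type give
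$$\mathbb E\Big\|\frac1n\sum_iY_i-\mathbb EY_1\Big\|_*\le2Bb\,n^{-1/p}.\tag{10}$$
A summand of (3) equals
$$R(\tau)\,\frac{\nabla P(\tau|\theta_k)-\nabla P(\tau|\theta_{k'})}{P(\tau|\theta_k)}.$$
Conditionally on the past, its mean is $\nabla J(\theta_k)-\nabla J(\theta_{k'})$.

We have $\|\theta_k-\theta_{k'}\|\le\rho_l\le1/2$. On the segment between these points, Assumption 1 gives $P(\tau|\theta)\le e^{1/2}P(\tau|\theta_k)$. By (1), the summand has norm at most $4\rho_l$. The same bound holds at level $\Lambda$, where $\|g\|_*\le1=\rho_\Lambda$. By (10), a batch of level $l$ has expected error at most $8\eta\rho_l^{1/4}/11200$.

The level of $k'$ is strictly larger than that of $k$. Hence $e_k=G_k-\nabla J(\theta_k)$ is a sum of at most one batch error per level. Since $\sum_l\rho_l^{1/4}\le7$,
$$\mathbb E\|e_k\|_*\le\eta/200.\tag{11}$$

### Step 2: Analyze the ascent

The iterates stay in $D$ by convexity. If $\hat\Gamma_k>2\eta$, then (1) gives
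$$J(\theta_{k+1})-J(\theta_k)\ge\eta(\hat\Gamma_k-\eta-\|e_k\|_*)-\eta^2.$$
Otherwise the iterate does not move. In both cases,
$$J(\theta_{k+1})-J(\theta_k)\ge\eta\big(\max\{\hat\Gamma_k-2\eta,0\}-\|e_k\|_*\big).\tag{12}$$
Sum (12) over $k$, and use $\hat\Gamma_k\ge\Gamma(\theta_k)-\|e_k\|_*$, $J(\theta_K)-J(0)\le2$ and (11). This gives
$$\mathbb E\,\Gamma(\hat\theta)\le\frac2{K\eta}+2\eta+\frac\eta{100}\le4\eta\le\epsilon.$$
By (12), every iterate also satisfies $J(\theta_k)\ge J(0)-\eta\sum_{i<K}\|e_i\|_*$. The subtracted term has expectation at most $K\eta^2/200=1/100$. By Markov's inequality, it exceeds $1/10$ with probability at most $1/10$.

### Step 3: Count trajectories

At most $K/2^l=2/(\eta\rho_l)$ iterations have level $l$. Since $\rho_l^{3/4}\ge\eta$, rounding up at most doubles $n_l$. The total number of trajectories is therefore at most
$$4(11200B)^p\eta^{-(p+1)}\sum_{l=0}^\Lambda\rho_l^{3p/4-1}\le14(11200B)^p(8/\epsilon)^{p+1}.$$
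The last inequality uses $3p/4-1\ge1/2$ and $\eta>\epsilon/8$. ∎

## Appendix D: Proof of Theorem 4

The upper bounds follow from Theorem 3, applied with $q$ close to $q_X$, or with $q=q_X$ when that type is attained.

For the lower bounds we use the theorem of Maurey and Pisier [1976]. It states that if $Y$ is an infinite-dimensional Banach space and $q$ is the supremum of its types, then for every $d$ and $\delta>0$, the space $Y$ contains a $(1+\delta)$-isomorphic copy of $\ell_q^d$.

Put $q=q_X$ and $p=p_X$. For every $d$, the theorem provides a linear map $E:\ell_q^d\to X^*$ with
$$\tfrac12\|y\|_q\le\|Ey\|_*\le\|y\|_q.$$
Define $Q:X\to\ell_p^d$ by $\langle y,Q\theta\rangle=\langle Ey,\theta\rangle$. Then $\|Q\|\le1$. The image of the unit ball under $Q$ is convex, and its support function is $\|Ey\|_*\ge\|y\|_q/2$. Its closure therefore contains the $\ell_p^d$ ball of radius $1/2$, and the image itself contains the ball of radius $1/3$.

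Given a problem $(\pi,D)$ on $\ell_p^d$, use the policy $\pi_{Q\theta}$ and the set $Q^{-1}D$ on $X$. Assumption 1 is preserved. If $u$ is feasible at $Q\theta$, then $u/3=Qu'$ for some $u'$ feasible at $\theta$. Hence the gap of the new problem at $\theta$ is at least $\Gamma(Q\theta)/3$.

An algorithm with expected gap at most $\epsilon$ on $X$ thus yields, with probability at least $1/2$, a point of gap at most $6\epsilon$ on $\ell_p^d$. If $p<\infty$, Theorem 1(a) shows that this takes $\Omega(\epsilon^{-(p+1)})$ trajectories. If $p=\infty$ and $\epsilon\le1/150$, Proposition 1 requires $2^Ne^{-m/8}\ge1/2$ for every $m$, which no finite $N$ satisfies.

Finally, for $1<p<\infty$ the dual of $\ell_p$ has largest type $\min\{q,2\}$, and this type is attained. Its conjugate is $\max\{p,2\}$, which gives the stated rate for $\ell_p$. ∎
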